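# Probabilistic Smoothing with Ratio-Monotone Kernels for Uniqueness of Solitary Waves in FPUT and Granular Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Solitary waves in Fermi–Pasta–Ulam–Tsingou (FPUT) chains have been known to exist since 1994, but their uniqueness has been established only in asymptotic regimes or for special forces. We treat the wave profile as a fixed point of a monotone transform followed by smoothing at a fixed scale, and we track the sign pattern that this operation preserves. For every force that increases under compression and every supersonic speed, we prove that there is at most one compression wave up to translation. No symmetry, shape or size restriction is imposed. For Hertzian, Toda, cubic and Lennard-Jones chains, uniqueness holds among all solitary waves of that speed. We also prove nondegeneracy, and we show that the standard iteration for Hertzian waves converges geometrically from every bounded, compactly supported initial density. The results extend to log-concave kernels and fail for general symmetric unimodal ones.

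## 1 Introduction

A chain of equal masses joined by nonlinear springs can carry a localized pulse at constant speed. Such pulses are central to the FPUT problem and to impact propagation in granular media (Nesterenko, 1983; Vainchtein, 2022). Friesecke and Wattis (1994) proved that they exist for a broad class of springs.

Whether the speed determines the pulse is a long-standing open question. The profile solves a differential equation with both advanced and delayed terms, so the phase-plane argument used for the Korteweg–de Vries equation is unavailable. Table 1 lists the strongest uniqueness results known to us. None covers a chain of touching elastic beads. That chain has no near-sonic or high-energy regime, because its waves at different speeds are rescalings of one another.

**Table 1.** Uniqueness results for solitary waves.

| Result | Force | Speeds | Unique among |
|---|---|---|---|
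| Friesecke and Pego (1999); Iooss (2000) | smooth, generic | near sonic | small waves |
| Herrmann and Matthies (2017) | singular | very large | nearby waves |
| Herrmann and Matthies (2021) | bilinear | a one-parameter family | even unimodal profiles |
| Theorem 4.5 | increasing under compression | all supersonic | all compression waves |
| Corollary 5.1 | Hertz, Toda, FPUT-$\alpha$, Lennard-Jones | all supersonic | all solitary waves |

Our starting point comes from global optimization. Jang et al. (2026) apply an increasing transform to an objective and then smooth it with a general kernel of fixed width. They locate all stationary points by showing that each partial derivative is positive on one side of a window and negative on the other. Their argument splits the smoothing integral into a window and a remainder, and compares the two through a monotone ratio.

A solitary wave is a fixed point of the same operation. The transform is the spring force, and the kernel is a tent function whose width is fixed by the lattice. We track the sign of the difference of two waves, with a monotone ratio supplied by the kernel. When the waves are far apart, their difference is positive on the left and negative on the right. This pattern cannot change as one wave slides past the other, unless the difference vanishes identically. Since the pattern is reversed at the end of the slide, the waves coincide at some position.

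Our contributions are the following.

- We prove uniqueness, symmetry and strict unimodality of compression waves at every supersonic speed (Theorem 4.5 and Corollary 5.1).
- We prove that translation is the only degeneracy of the profile equation, so the wave depends differentiably on its speed (Theorem 4.6).
- We prove that repeated power amplification and smoothing converges to the wave at a geometric rate, for every exponent above one (Theorem 4.9).
- We construct symmetric unimodal kernels with two different waves, so the log-concavity hypothesis cannot simply be dropped (Theorem 5.2).

## 2 Related Work

**Solitary waves in lattices.** Existence was obtained by constrained minimization (Friesecke and Wattis, 1994) and, at prescribed speed, by a mountain-pass argument (Smets and Willem, 1997). MacKay (1999) treated Hertzian contacts. Herrmann (2010) and Stefanov and Kevrekidis (2012) constructed unimodal waves. English and Pego (2005) used the convolution form of the profile equation to prove double-exponential decay, and computed the Hertzian wave by iteration. Herrmann and Matthies (2020) studied existence, approximation and scaling limits for general unimodal kernels.

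**Sign changes under convolution.** Ratio-monotonicity is total positivity of order two. Lemma 4.1 below is classical (Karlin, 1968), as is the likelihood-ratio comparison in Appendix B.7. Counting crossings with translates goes back to Kolmogorov, Petrovskii and Piskunov (1937), and was used for fronts with log-concave kernels by Bachmann (2000). Sliding one solution against another is the method of Berestycki and Nirenberg (1991). For nonlocal solitary waves, Albert (1992) derived spectral information from total positivity in Fourier space, and Frank and Lenzmann (2013) used oscillation theory for the fractional Laplacian.

**Relation to the present work.** From Jang et al. (2026), who build on the power transform of Xu (2025), we take the transform-then-smooth viewpoint. Lemma 4.3 resembles their window-and-remainder sign argument. None of their theorems is used. Their localization requires strong amplification. Here the fixed-point equation makes the remainder contract, so any increasing transform is allowed at supersonic speed. The new step is Theorem 4.4, which shows that a single crossing is invariant under deformation.

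## 3 Solitary Waves as Fixed Points of Probabilistic Smoothing

Let $r_n(t)$ be the compression of the $n$th spring, and let $g$ be a continuous force law with $g(0)=0$. The chain obeys
$$\ddot r_n=g(r_{n+1})-2g(r_n)+g(r_{n-1}).$$
Write $C_0$ for the real continuous functions on $\mathbb R$ that vanish at infinity. A *solitary wave* of speed $c\neq0$ is a solution $r_n(t)=u(n-ct)$ with $u\in C^2\cap C_0$ and $u\not\equiv0$. Its profile satisfies
$$c^2u''(x)=g(u(x+1))-2g(u(x))+g(u(x-1)).\tag{1}$$

Let $\Lambda(x)=(1-|x|)_+$. For continuous $F$ we have $(\Lambda*F)''(x)=F(x+1)-2F(x)+F(x-1)$. Hence (1) says that $c^2u-\Lambda*g(u)$ is affine. This function vanishes at infinity, so (1) is equivalent to the case $p=\Lambda$ of
$$c^2u(x)=(p*g(u))(x)=\mathbb E_{Z\sim p}\big[g(u(x+Z))\big].\tag{2}$$
We study (2) for a general even probability density $p$. A *pulse* is a nonzero, nonnegative solution $u\in C_0$ with values in the domain of $g$.

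**Computing the wave.** Hertzian contacts have $g(y)=y_+^\theta$ with $\theta>1$, and spheres give $\theta=3/2$. The usual algorithm amplifies a density, renormalizes it and smooths it:
$$\mu_{n+1}=N(\mu_n),\qquad N(\mu):=\frac{p*\mu_+^\theta}{\int\mu_+^\theta}.\tag{3}$$
By homogeneity, other normalizations produce the same sequence of shapes.

### 3.1 A Motivating Example: Gaussian and Tent Kernels

For the standard Gaussian kernel, $N$ maps a Gaussian of variance $s$ to one of variance $s/\theta+1$. Amplification and smoothing therefore balance at variance $\theta/(\theta-1)$.

No such formula is known for the tent kernel. Unlike the Gaussian, the tent is not totally positive of all orders, so smoothing can create sign changes. It does, however, preserve a *single* sign change. The difference of two centered even waves cannot have exactly one sign change, which is why we begin by moving the waves far apart.

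## 4 Uniqueness and Complexity Analysis

**Assumptions on the smoothing kernel.**

**Assumption A (Ratio-monotonicity).** The probability density $p$ is even and log-concave, and $p(x)<p(0)$ for $x\ne0$.

Log-concavity gives
$$p(x-s)\,p(y-t)\ \ge\ p(x-t)\,p(y-s)\qquad(x\le y,\ s\le t).\tag{4}$$
Indeed, the two arguments on the left lie between those on the right and have the same sum. Where it is defined, the ratio $p(x-t)/p(x-s)$ is thus nondecreasing in $x$.

**Assumption B (Positive definiteness).** We have $p=b*b$ for a real even $b\in L^2$.

Assumption B is needed only for the iteration. The tent, Gaussian, logistic, hyperbolic secant and Laplace kernels satisfy both assumptions (Appendix A).

**Assumptions on the transform.**

**Assumption C (Monotonicity).** For some $\bar y\in(0,\infty]$, the function $g$ is continuous and strictly increasing on $[0,\bar y)$, and $g(0)=0$. Profiles take values below $\bar y$.

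**Assumption D (Supersonic speed).** There are $y_0\in(0,\bar y)$ and $\kappa\in(0,1)$ such that $|g(y)-g(y')|\le\kappa c^2|y-y'|$ on $[0,y_0]$.

For $g\in C^1$, Assumption D says exactly that $c^2>g'(0)$, the squared sound speed.

### 4.1 Invariance of a Single Crossing

Assumption A holds throughout this subsection. Let $\mathcal S$ be the set of bounded measurable functions $v$ for which there are no points $x<y$ with $v(x)<0<v(y)$. Equivalently, $v\ge0$ to the left and $v\le0$ to the right of some $x_0\in[-\infty,\infty]$. The set $\mathcal S$ is closed under uniform limits and under multiplication by bounded nonnegative functions.

**Lemma 4.1.** If $F\in\mathcal S$, then $p*F\in\mathcal S$.

Call $F\in C_0$ *sign-consistent* if $v:=p*F$ satisfies $\operatorname{sign}v(x)=\operatorname{sign}F(x)\in\{-1,0,1\}$ for every $x$. Fix $\kappa\in(0,1)$. A set $W$ is a *window* for $F$ if $|F|\le\kappa|v|$ outside $W$.

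The main example is $F=(g(u_1)-g(u_2))/c^2$ for two pulses, where $v=u_1-u_2$. Any set outside which both pulses are at most $y_0$ is then a window.

**Lemma 4.2.** Let $F$ be sign-consistent, with $v=p*F\in\mathcal S$ and $v\not\equiv0$. Exactly one of the following holds:

1. $v>0$ everywhere.
2. $v<0$ everywhere.
3. There is $x_0$ with $v>0$ on $(-\infty,x_0)$, $v<0$ on $(x_0,\infty)$ and $v'(x_0)<0$.

In the third case we say that $v$ *crosses once*. The next lemma shows that the sign pattern on a window determines the pattern on the whole line.

**Lemma 4.3.** Let $F$ be sign-consistent with window $W$, and let $v=p*F$.

(a) If $v\ge0$ on $W$, then $v\ge0$ everywhere.

(b) Suppose $W=I_+\cup I_-$, where $I_+$ and $I_-$ are compact intervals with $\max I_+\le\min I_-$. Put $\delta=\sup_{\mathbb R\setminus W}|v|$. If
$$v\ge0\text{ on }I_+,\qquad v\le0\text{ on }I_-,\qquad \max_{I_+}v>\delta,\qquad \min_{I_-}v<-\delta,$$
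then $v\in\mathcal S$.

**Theorem 4.4.** Let $t\mapsto F_t\in C_0$ be continuous in the uniform norm on a compact interval. Suppose every $F_t$ is sign-consistent and not identically zero, and that some $[-R,R]$ is a window for all of them. If $p*F_t$ crosses once for one value of $t$, then it crosses once for every $t$.

Appendices B.1–B.4 contain the proofs. The theorem excludes the three ways in which the pattern could change: new zeros forming at a finite point, new zeros arriving from infinity, and the existing zero escaping to infinity.

### 4.2 Uniqueness and Nondegeneracy

**Theorem 4.5.** Under Assumptions A, C and D, equation (2) has at most one pulse up to translation. After translation, the pulse is positive and even, with $u'(x)<0$ for all $x>0$.

*Remark.* The proof is in Appendix B.5. It does not require $g$ to be convex, superlinear or differentiable. It also excludes asymmetric waves and waves with several humps.

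**Theorem 4.6.** Suppose in addition that $g\in C^1([0,\bar y))$ and $g'>0$ on $(0,\bar y)$. If $u$ is a pulse, then every solution $\varphi\in C_0$ of
$$c^2\varphi=p*(g'(u)\varphi)$$
is a multiple of $u'$. The supersonic speeds that admit a pulse form an open set. On this set, the even pulse is a $C^1$ function of $c$ with values in $C_0$.

Appendix B.6 gives the proof. In particular, the branch of supersonic compression waves has no folds in the speed and no bifurcations to other solitary waves.

### 4.3 Iteration Complexity of Amplified Smoothing

In this subsection, Assumptions A and B hold and $\theta>1$. Let $X=C_0\cap L^1$, with norm $\|\cdot\|_X=\|\cdot\|_\infty+\|\cdot\|_1$.

**Lemma 4.7.** Let $\mu_0$ be a bounded probability density with compact support. Then $(\mu_n)_{n\ge2}$ is precompact in $X$, and all its limit points are fixed by $N$. The map $N$ has exactly one even fixed point $\mu_*$ in $X$. It is log-concave, and every fixed point in $X$ is a translate of it.

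To describe the rate, put
$$q=\frac{\theta\mu_*^{\theta-1}}{\int\mu_*^\theta},\qquad T\varphi=p*(q\varphi),\qquad H=L^2(q\,dx).$$
Then $T\mu_*=\theta\mu_*$ and $T\mu_*'=\mu_*'$.

**Lemma 4.8.** The operator $T$ is compact, self-adjoint and nonnegative on $H$. Its norm $\lambda$ on $\{\mu_*,\mu_*'\}^\perp$ satisfies $\lambda<1$.

**Theorem 4.9.** For every bounded probability density $\mu_0$ with compact support, there is $a\in\mathbb R$ such that, for every $\rho\in(\lambda,1)$,
$$\|\mu_n-\mu_*(\cdot-a)\|_X\le C\rho^n\qquad(n\ge1).$$
The constant $C$ depends on $p$, $\theta$, $\rho$ and $\mu_0$.

The proofs are in Appendices B.7–B.9. For a given initial density, accuracy $\varepsilon$ therefore takes $O(\log(1/\varepsilon))$ iterations. The initial density may have any number of modes. Neither the exponent nor the kernel is adjusted during the iteration.

## 5 Applications

### 5.1 Canonical Lattices

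**Table 2.** Force laws, with compression counted as positive.

| Chain | $g(y)$ | $g'(0)$ |
|---|---|---|
| Hertz, $\theta>1$ | $y_+^\theta$ | $0$ |
| Hertz with precompression $d>0$ | $(d+y)_+^\theta-d^\theta$ | $\theta d^{\theta-1}$ |
| Toda | $e^y-1$ | $1$ |
| FPUT-$\alpha$ (cubic potential) | $y+y^2$ | $1$ |
| Lennard-Jones, $y<1$ | $(1-y)^{-13}-(1-y)^{-7}$ | $6$ |

**Corollary 5.1.** Let $g\in C^1((-\infty,\bar y))$ satisfy Assumption C and $g(y)\ge g'(0)y$ for $y<0$. For each $c$ with $c^2>g'(0)$, the chain has at most one solitary wave up to translation. This applies to every row of Table 2. The Hertzian chain has exactly one solitary wave up to translation at each speed $c\ne0$, and its profile is log-concave.

Appendix B.10 contains the proof. For the FPUT-$\beta$ force $g(y)=y+y^3$, Theorem 4.5 gives at most one nonnegative and one nonpositive wave at each supersonic speed. We do not exclude sign-changing waves for that force.

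### 5.2 Kernels with Two Scales

**Theorem 5.2.** For every $\theta>1$ there is a bounded, compactly supported, symmetric unimodal density $b$ such that $u=b*b*u^\theta$ has two even pulses of different heights.

The construction is in Appendix B.11. Its kernel $b*b$ is symmetric, unimodal and positive definite, so these properties alone do not give uniqueness.

## 6 Conclusion

A monotone transform followed by log-concave smoothing preserves a single crossing. This yields uniqueness and nondegeneracy of supersonic compression waves in nearest-neighbor chains, together with global convergence of the iteration used for Hertzian waves. The argument does not address stability under the lattice dynamics, periodic wave trains or long-range interactions.

## Impact Statement

This work is mathematical. It supplies uniqueness and convergence guarantees for existing models and numerical methods.

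## A Verification of Kernel and Transform Assumptions

**Kernels.** The tent, Gaussian, logistic, hyperbolic secant and Laplace densities are even and continuous, with a strict maximum at zero. Their logarithms are concave on their supports.

Up to scaling, their Fourier transforms are, in the same order,
$$\Big(\frac{\sin\xi}{\xi}\Big)^2,\qquad e^{-\xi^2},\qquad \frac{\xi}{\sinh\xi},\qquad \operatorname{sech}\xi,\qquad \frac1{1+\xi^2}.$$
All are nonnegative and integrable, so $\hat b=\sqrt{\hat p}$ verifies Assumption B.

**Forces.** Each force in Table 2 is $C^1$, vanishes at zero and has positive derivative for $0<y<\bar y$. The first four are convex, so $g(y)\ge g'(0)y$. For Lennard-Jones with $y<0$, put $s=1-y>1$. Then
$$-g(y)=s^{-7}(1-s^{-6})\le6(s-1)=-6y.$$

## B Proofs of Theoretical Results

We first record two consequences of Assumption A.

*Differentiation.* The density $p$ is continuous at zero and nonincreasing on $[0,\infty)$. Let $\nu$ be minus its distributional derivative on $(0,\infty)$. This is a positive measure of mass $p(0)$. For $F\in C_0$, the function $p*F$ is $C^1$, and
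$$(p*F)'(x)=\int_{(0,\infty)}\big[F(x+z)-F(x-z)\big]\,\nu(dz).\tag{5}$$
In particular, $(p*F)'\in C_0$, and $\|(p*F)'\|_s\le2p(0)\|F\|_s$ for $1\le s\le\infty$.

*Compactness.* For $r\in C_0$, the operator $\varphi\mapsto p*(r\varphi)$ is compact on $C_0\cap L^s$ for $1\le s\le\infty$. If $r$ is supported in $[-R,R]$, the image of the unit ball is uniformly Lipschitz and dominated by a multiple of $p*\mathbf 1_{[-R,R]}$. Arzelà–Ascoli and dominated convergence then apply. A general $r$ is a uniform limit of such functions, and the corresponding operators converge in norm.

### B.1 Proof of Lemma 4.1

Let $A=p*F_+$ and $B=p*F_-$. Since $F\in\mathcal S$, the product $F_+(s)F_-(t)$ vanishes unless $s<t$. For $x<y$, inequality (4) gives
$$A(x)B(y)-A(y)B(x)=\iint\big[p(x-s)p(y-t)-p(y-s)p(x-t)\big]F_+(s)F_-(t)\,ds\,dt\ge0.$$
If $(p*F)(x)<0<(p*F)(y)$, then $B(x)>A(x)\ge0$ and $A(y)>B(y)\ge0$. This contradicts the display. ∎

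### B.2 Proof of Lemma 4.2

Suppose first that $v\ge0$, so $F\ge0$. If $v(x_1)=0$, then $F$ vanishes near $x_1$, because $p$ is positive near zero. By sign-consistency, $v$ also vanishes near $x_1$. The zero set of $v$ is thus open and closed, and hence empty. The case $v\le0$ is the same.

Now suppose that $v$ takes both signs. There is a finite $x_0$ with $v\ge0$ on its left and $v\le0$ on its right, and $v(x_0)=0$. Suppose $v(x_1)=0$ for some $x_1>x_0$. Put
$$r=\frac{p(x_1-x_0)}{p(0)}<1,\qquad D(y)=p(x_1-y)-r\,p(x_0-y).$$
By (4), $D\le0$ on $(-\infty,x_0]$ and $D\ge0$ on $[x_0,\infty)$. Hence $DF\le0$ everywhere. On the other hand,
$$\int DF=v(x_1)-r\,v(x_0)=0.$$
For $y$ near $x_1$ we have $D(y)\ge p(x_1-y)-r\,p(0)>0$. So $F$, and therefore $v$, vanishes near $x_1$.

The zeros of $v$ thus form an open and closed subset of $(x_0,\infty)$. Since $v$ takes a negative value in this interval, it has no zeros there. Applying the same argument to $-v(-x)$ shows that $v>0$ on $(-\infty,x_0)$.

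Finally, the integrand in (5) is strictly negative at $x=x_0$. Hence $v'(x_0)<0$. ∎

### B.3 Proof of Lemma 4.3

(a) Let $m=\inf v\le0$. We have $F\ge0$ on $W$ and $F\ge\kappa m$ outside $W$. Thus $v=p*F\ge\kappa m$, so $m\ge\kappa m$ and $m=0$.

(b) Outside $W$, define $w=F/v$, with $w=0$ at the zeros of $v$. Then $0\le w\le\kappa$ and $F=wv$ there. We rebuild the remainder from the window by setting
$$F_0=F\mathbf 1_W,\qquad F_{k+1}=\begin{cases}F&\text{on }W,\\ w\cdot(p*F_k)&\text{outside }W.\end{cases}$$
We have $\|F_0-F\|_\infty\le\kappa\delta$. Outside $W$, we also have $F_{k+1}-F=w\cdot p*(F_k-F)$. Therefore
$$\|p*F_k-v\|_\infty\le\|F_k-F\|_\infty\le\kappa^{k+1}\delta.\tag{6}$$
In particular, $p*F_k$ is positive somewhere in $I_+$ and negative somewhere in $I_-$.

We show by induction that $F_k\in\mathcal S$. This holds for $F_0$ by hypothesis. If it holds for $F_k$, then $p*F_k\in\mathcal S$ by Lemma 4.1. So $p*F_k$ is nonnegative to the left of $I_+$ and nonpositive to the right of $I_-$. It follows that
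$$F_{k+1}\ge0\text{ on }(-\infty,\max I_+],\qquad F_{k+1}\le0\text{ on }[\min I_-,\infty).$$
A pair $x<y$ with $F_{k+1}(x)<0<F_{k+1}(y)$ would have to lie in the gap between the two intervals. It would then contradict $p*F_k\in\mathcal S$. Hence $F_{k+1}\in\mathcal S$.

By (6), $v$ is the uniform limit of the functions $p*F_k\in\mathcal S$. ∎

### B.4 Proof of Theorem 4.4

Write $v_t=p*F_t$. By (5), both $v_t$ and $v_t'$ depend continuously on $t$ in the uniform norm. Let $E_1,E_2,E_3$ be the sets of $t$ for which the respective cases of Lemma 4.2 hold. They are disjoint, and their union is the closed set $\{t:v_t\in\mathcal S\}$. We show that each is relatively open.

Let $t\in E_1$. For $s$ near $t$, we have $v_s>0$ on $[-R,R]$. Lemma 4.3(a) gives $v_s\ge0$ everywhere, and Lemma 4.2 gives $s\in E_1$. Changing signs shows that $E_2$ is open.

Let $t\in E_3$, and let $x_0$ be the zero of $v_t$. Choose $L>\max(R,|x_0|)$ such that
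$$\sup_{|x|>L}|v_t(x)|<\min\Big\{\max_{[-L,L]}v_t,\ \max_{[-L,L]}(-v_t)\Big\}.\tag{7}$$
Choose $\eta>0$ such that $v_t'<0$ on $[x_0-\eta,x_0+\eta]\subset(-L,L)$. For $s$ near $t$, inequality (7) holds for $v_s$, and
$$v_s>0\text{ on }[-L,x_0-\eta],\qquad v_s'<0\text{ on }[x_0-\eta,x_0+\eta],\qquad v_s<0\text{ on }[x_0+\eta,L].$$
So $v_s$ has exactly one zero $x_s$ in $[-L,L]$. Lemma 4.3(b), with $I_+=[-L,x_s]$ and $I_-=[x_s,L]$, gives $v_s\in\mathcal S$. Since $v_s$ takes both signs, $s\in E_3$.

The set $E_3$ is also closed, because it is obtained from a closed set by removing the open sets $E_1$ and $E_2$. It is nonempty, so it is the whole interval. ∎

### B.5 Proof of Theorem 4.5

For a pulse $u$, the function $g(u)/c^2$ is sign-consistent. Lemma 4.2 therefore gives $u>0$.

Let $u_1$ and $u_2$ be pulses. For $a\in\mathbb R$, put
$$F_a=\frac{g(u_1)-g(u_2(\cdot-a))}{c^2},\qquad v_a=p*F_a=u_1-u_2(\cdot-a).$$
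By Assumption C, each $F_a$ is sign-consistent. The map $a\mapsto F_a\in C_0$ is continuous.

Choose $\delta\in(0,y_0]$ with $2\delta<\min(\max u_1,\max u_2)$. Choose $R$ such that $u_1,u_2\le\delta$ outside $[-R,R]$. By Assumption D,
$$W_a=[-R,R]\cup[a-R,a+R]$$
is a window for $F_a$. Also $|v_a|\le\delta$ outside $W_a$.

Both pulses are positive and vanish at infinity. Hence, for all sufficiently large $|a|$:

- $v_a>0$ on $[-R,R]$, and its maximum there exceeds $\delta$;
- $v_a<0$ on $[a-R,a+R]$, and its minimum there is below $-\delta$.

For large $M>0$, Lemmas 4.3(b) and 4.2 show that $v_M$ crosses once. The function $v_{-M}$ is negative near $-M$ and positive near zero, so it is not in $\mathcal S$. All $F_a$ with $|a|\le M$ share the window $[-R-M,R+M]$. By Theorem 4.4, one of them must vanish identically. Thus $u_1$ is a translate of $u_2$.

The reflection of a pulse is a pulse. So every pulse $u$ is symmetric about some point, which we move to zero.

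Now take $u_1=u_2=u$. For $a>0$, the function $v_a$ is not identically zero, since a pulse cannot be periodic. By Theorem 4.4, $v_a$ crosses once for every $a>0$. By symmetry its zero is $a/2$, and so $2u'(a/2)=v_a'(a/2)<0$. ∎

### B.6 Proof of Theorem 4.6

Take $u$ even and put $q=g'(u)/c^2$. This function is continuous and positive, with limit $q_\infty=g'(0)/c^2<1$ at infinity. If $\varphi\in C_0$ solves $\varphi=p*(q\varphi)$, then $q\varphi$ is sign-consistent. For a fixed $\kappa\in(q_\infty,1)$, all such functions share a compact window.

Differentiating (2) shows that $u'\in C_0$ is one such solution. By Theorem 4.5 and Lemma 4.2, it crosses once. Suppose that another solution $\varphi$ is linearly independent of $u'$. Then
$$F_t=q\,(u'\cos t+\varphi\sin t),\qquad0\le t\le\pi,$$
satisfies the hypotheses of Theorem 4.4. It follows that $p*F_\pi=-u'$ crosses once. This is false, because $-u'\notin\mathcal S$.

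For the last assertions, extend $g$ by $g'(0)y$ for $y<0$. The map $(u,c)\mapsto u-c^{-2}p*g(u)$ is $C^1$ near the given pulse, on the even functions in $C_0$. Its derivative in $u$ is
$$\varphi\mapsto(\varphi-q_\infty\,p*\varphi)-p*((q-q_\infty)\varphi).$$
This is an invertible operator plus a compact one. It is injective on even functions, since $u'$ is odd. By the Fredholm alternative it is invertible.

The implicit function theorem gives a $C^1$ branch of nonzero even solutions for nearby speeds. The infimum $m\le0$ of each solution satisfies $c^2m\ge g'(0)m$, so $m=0$. These solutions are therefore pulses, and by Theorem 4.5 they are the only even ones. ∎

### B.7 Proof of Lemma 4.7

**Step 1: a monotone quantity.** We use the ascent property of the nonlinear power method (Boyd, 1974; Herrmann, 2010). For nonzero $\mu\ge0$ in $X$, put
$$f=\Big(\frac{\mu}{\|\mu\|_{\theta+1}}\Big)^\theta,\qquad J(\mu)=\|p*f\|_{\theta+1}.$$
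The function $f^+$ associated in the same way with $N(\mu)$ equals $(p*f/J(\mu))^\theta$. Both $f$ and $f^+$ have norm one in $L^{(\theta+1)/\theta}$. Direct calculation and Hölder's inequality give
$$\langle f^+,p*f\rangle=J(\mu),\qquad\langle f,p*f\rangle\le J(\mu),\qquad\langle f^+,p*f^+\rangle\le J(N\mu).$$
By Assumption B,
$$\|b*(f^+-f)\|_2^2=\langle f^+-f,\ p*(f^+-f)\rangle\le J(N\mu)-J(\mu).\tag{8}$$
Thus $J(N\mu)\ge J(\mu)$. Equality forces $p*f^+=p*f$, and hence $N^2\mu=N\mu$.

**Step 2: a reference orbit.** Let $z_1=p$ and $z_{n+1}=N(z_n)$. Powers and convolutions preserve log-concavity. So each $z_n$ is an even log-concave density, bounded by $p(0)$.

Put $\bar z_n=z_n/z_n(0)\le1$. By Step 1 and Young's inequality,
$$0<J(p)\le J(\bar z_n)\le\frac{\|\bar z_n^\theta\|_{\theta+1}}{\|\bar z_n\|_{\theta+1}^\theta}\le\|\bar z_n\|_{\theta+1}^{1-\theta}.$$
The integrals $\int\bar z_n^{\theta+1}$ are therefore bounded. By unimodality, there is $\omega>0$ with $\bar z_n(\omega)\le1/2$ for all $n$. Log-concavity then gives
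$$z_n(x)\le p(0)\,2^{-|x|/\omega}\qquad(|x|\ge\omega).\tag{9}$$

**Step 3: comparison of ratios.** For densities $h$ and $k$, write $h\preceq k$ if $h(x)k(y)\ge h(y)k(x)$ whenever $x<y$. This relation is preserved by powers and by normalization. It is also preserved by smoothing, because $(p*h)(x)(p*k)(y)-(p*h)(y)(p*k)(x)$ equals
$$\iint_{s<t}\big[p(x-s)p(y-t)-p(y-s)p(x-t)\big]\big[h(s)k(t)-h(t)k(s)\big]\,ds\,dt.$$
Hence $N$ preserves $\preceq$.

Let $\mu_0$ be supported in $[-R,R]$. Then $\mu_1$ is a mixture of the densities $p(\cdot-s)$ with $|s|\le R$. By (4), $p(\cdot+R)\preceq\mu_1\preceq p(\cdot-R)$. Since $N$ commutes with translations,
$$z_n(\cdot+R)\preceq\mu_n\preceq z_n(\cdot-R)\qquad(n\ge1).$$
Integrating the definition of $h\preceq k$ over $x<t<y$ gives $\int_t^\infty h\le\int_t^\infty k$. Together with (9), this shows that the densities $\mu_n$ are tight.

**Step 4: limit points.** Tightness and Jensen's inequality give $\inf_n\int\mu_n^\theta>0$. Also $\mu_n\le p(0)$ for $n\ge1$. By (5), the $\mu_n$ with $n\ge2$ are uniformly Lipschitz. A tight, uniformly Lipschitz family of densities vanishes uniformly at infinity and is precompact in $X$.

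Let $\Omega$ be the set of limit points. The maps $N$ and $J$ are continuous on the densities in $X$. Hence $N(\Omega)=\Omega$, and $J$ is constant on $\Omega$ because $J(\mu_n)$ is monotone. By the equality case of (8), every element of $N(\Omega)=\Omega$ is fixed by $N$.

If $\mu\in X$ is a fixed point, then $(\int\mu^\theta)^{-1/(\theta-1)}\mu$ is a pulse for $g(y)=y^\theta$ and $c=1$. By Theorem 4.5 and the normalization $\int\mu=1$, all fixed points are translates of a single even function $\mu_*$.

Finally, the orbit of the uniform density on $[-1,1]$ consists of even log-concave functions. Its only limit point is $\mu_*$, which is therefore log-concave. ∎

### B.8 Proof of Lemma 4.8

The function $q$ is positive and lies in $C_0$. On $H$, the operator $T$ is unitarily equivalent to $\psi\mapsto q^{1/2}\,p*(q^{1/2}\psi)$ on $L^2$. The latter is self-adjoint, and it is nonnegative by Assumption B. Truncating $q$ approximates it in norm by Hilbert–Schmidt operators, so it is compact.

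Since $p\in L^2$, the operator $T$ maps $H$ boundedly into $C_0$. If $\lambda>0$, then $\lambda$ is an eigenvalue on $\{\mu_*,\mu_*'\}^\perp$, with eigenfunctions in $C_0$. Theorem 4.6 excludes $\lambda=1$.

Suppose that $\lambda>1$. Let $\Pi$ be the orthogonal projection onto the $\lambda$-eigenspace within $\{\mu_*,\mu_*'\}^\perp$. Compactly supported $C^1$ functions are dense in this closed subspace of finite codimension. Choose such a function $\zeta$ with $\Pi\zeta\ne0$.

By Appendix B.6, $\mu_*'$ crosses once, so its only zero is simple. Hence $\mu_*'\pm\epsilon\zeta\in\mathcal S$ for small $\epsilon>0$. By Lemma 4.1, $T$ preserves $\mathcal S$. Moreover,
$$\lambda^{-n}T^n(\mu_*'\pm\epsilon\zeta)\longrightarrow\pm\epsilon\,\Pi\zeta$$
in $H$. Applying $T$ once more shows that the convergence is uniform.

Thus both $\Pi\zeta$ and $-\Pi\zeta$ lie in $\mathcal S$, so $\Pi\zeta$ does not change sign. It is orthogonal to $\mu_*>0$, and so it vanishes. This is a contradiction. ∎

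### B.9 Proof of Theorem 4.9

**Linearization.** The map $N$ is Fréchet differentiable at $\mu_*$ in $X$. Its derivative is the compact operator
$$A=PT,\qquad P\varphi=\varphi-\Big(\int\varphi\Big)\mu_*.$$
By (5), $\mu_*'\in X$. Define
$$\ell(\varphi)=\frac{\langle\varphi,\mu_*'\rangle_H}{\|\mu_*'\|_H^2},\qquad Z=X\cap\ker\ell,\qquad Z_0=X\cap\{\mu_*,\mu_*'\}^\perp.$$
By parity, $\mu_*\perp\mu_*'$ in $H$. So $Z=\mathbb R\mu_*\oplus Z_0$, and $A$ maps $Z$ into itself.

The operator $T$ is compact on $Z_0$, and its eigenfunctions there belong to $H$. By Lemma 4.8, its spectral radius on $Z_0$ is at most $\lambda$. Since $PT\mu_*=0$, we have $A^n=PT^n$ and $A\mu_*=0$. The spectral radius of $A$ on $Z$ is therefore at most $\lambda$.

Fix $\rho'\in(\lambda,\rho)$. Choose an equivalent norm $|\cdot|$ on $Z$ with $|Ae|\le\rho'|e|$.

**One step.** Write $\tau_s\varphi=\varphi(\cdot+s)$. Translations are isometries of $X$. As $s\to0$, they converge to the identity uniformly on compact sets, and $\tau_s\mu_*=\mu_*+s\mu_*'+o(s)$.

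Let $e\in Z$ be small and nonzero. Since $A$ is compact, we have, uniformly for $|s|\le|e|$,
$$\tau_sN(\mu_*+e)-\mu_*=s\mu_*'+Ae+o(|e|).$$
Applying $\ell$ gives a continuous function of $s$ that equals $s+o(|e|)$. By the intermediate value theorem, it vanishes at some $s=o(|e|)$. For this $s$,
$$\tau_sN(\mu_*+e)=\mu_*+e^+,\qquad e^+\in Z,\qquad|e^+|\le\rho|e|,\qquad|s|\le|e|,\tag{10}$$
provided that $|e|$ is small enough. For $e=0$, take $s=0$.

**Iteration.** By Lemma 4.7, we can choose $n_0$ so that a translate of $\mu_{n_0}$ equals $\mu_*+h$, with $\|h\|_X$ as small as we wish. We have
$$\ell\big(\tau_s(\mu_*+h)-\mu_*\big)=s+o(s)+O(\|h\|_X).$$
A further small translation therefore puts the error in $Z$ while keeping it small.

Since $N$ commutes with translations, we can now iterate (10). We obtain shifts $a_n$ with
$$\|\tau_{a_n}\mu_n-\mu_*\|_X+|a_{n+1}-a_n|\le C\rho^n\qquad(n\ge n_0).$$
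So $a_n\to a$, with $|a_n-a|=O(\rho^n)$. The bound $\|\tau_s\mu_*-\mu_*\|_X\le|s|\,\|\mu_*'\|_X$ gives the claimed estimate. The shift $a$ is determined by the limit of $\mu_n$, so it does not depend on $\rho$. ∎

### B.10 Proof of Corollary 5.1

Let $u$ be a solitary wave, and let $m=\inf u\le0$. The hypotheses give $g(u)\ge g'(0)m$ everywhere. By (2), $c^2m\ge g'(0)m$, so $m=0$. Thus $u$ is a pulse, and Theorem 4.5 applies with $p=\Lambda$.

For the Hertzian force, Lemma 4.7 provides a log-concave pulse $U\in X$ of speed one. The function $|c|^{2/(\theta-1)}U$ is then a pulse of speed $c$. It is $C^2$ and solves (1), by the equivalence in Section 3. ∎

### B.11 Proof of Theorem 5.2

Let $U\in X$ be the even pulse solving $U=\Lambda*U^\theta$. Let $Y$ be the space of even functions in $C_0\cap L^\theta$.

**A perturbation principle.** The map $u\mapsto u_+^\theta$ is $C^1$ from $Y$ to $X$. The derivative of $u\mapsto u-\Lambda*u_+^\theta$ at $U$ is the identity minus a compact operator on $Y$. It is injective by Theorem 4.6, and hence invertible.

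For an even function $E\ge0$, Young's inequality bounds the norm of $h\mapsto E*h$, from the even functions in $X$ to $Y$, by
$$[E]:=\min\{2\|E\|_1,\ \|E\|_\infty+\|E\|_\theta\}.$$
Apply the implicit function theorem with this operator as the parameter. It gives $\epsilon_0>0$ such that, whenever $[E]<\epsilon_0$, the equation
$$u=(\Lambda+E)*u_+^\theta\tag{11}$$
has a solution $u\in Y$ with $\|u-U\|_\infty<U(0)/2$. The right side of (11) is nonnegative, so $u\ge0$.

**The kernel.** Let $\chi=\mathbf 1_{[-1/2,1/2]}$, and write $h_\epsilon=\epsilon^{-1}h(\cdot/\epsilon)$. Put
$$k=(\chi+\eta\chi_\epsilon)*(\chi+\eta\chi_\epsilon)=\Lambda+2\eta\,\chi*\chi_\epsilon+\eta^2\Lambda_\epsilon.$$
Fix $\eta>0$ so small that $2(2\eta+\eta^2)<\epsilon_0$ and $\eta^{-2/(\theta-1)}>3$.

**A wide pulse.** We have $\|k-\Lambda\|_1=2\eta+\eta^2$. By (11), for every $\epsilon>0$ the equation $u=k*u^\theta$ has an even pulse of height less than $3U(0)/2$.

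**A narrow pulse.** Substitute $u(x)=\eta^{-2/(\theta-1)}w(x/\epsilon)$. The equation becomes (11) for $w$, with
$$E(x)=\eta^{-2}\epsilon\,(\Lambda+2\eta\,\chi*\chi_\epsilon)(\epsilon x).$$
Here $\|E\|_1=\eta^{-2}(1+2\eta)$ is fixed, while $\|E\|_\infty\le\eta^{-2}(1+2\eta)\epsilon$. Since $\theta>1$, interpolation gives $[E]\to0$ as $\epsilon\to0$. For small $\epsilon$ we obtain a second even pulse, of height greater than
$$\eta^{-2/(\theta-1)}\,U(0)/2>3U(0)/2.$$

Finally, take $b=(\chi+\eta\chi_\epsilon)/(1+\eta)$ and multiply both pulses by $(1+\eta)^{2/(\theta-1)}$. The results are two even pulses of different heights for $u=b*b*u^\theta$. ∎
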